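# CVaR anchor regression with continuous anchors has three minimax rates

Claude

*Autonomous unpublished manuscript*

## Abstract

CVaR anchor regression averages the squared mean residual over the worst $\alpha$-fraction of environments. If the anchor is continuous and acts nonlinearly, this tail must be found without observing any environment twice. We determine how well this can be done. Suppose the anchor has dimension $q$, the shifts have Hölder smoothness $s>1$, and the boundary of the tail is nondegenerate. The noise is bounded and may be arbitrarily heteroscedastic. Then the minimax excess worst-case risk is $n^{-2\rho+o(1)}$, where
$$
\rho=\min\Big\{\frac{s}{2s+1},\ \frac{4s-2}{4s+q+1},\ \frac{s^2}{2s+q}\Big\}.
$$
All three regimes occur. The optimal coefficient is never $\sqrt n$-estimable, but for $q\ge2$ it can be learned polynomially faster than the shifts. We also find the minimax exponent for evaluating a given predictor. Both results rest on an estimator of integrals over level sets of a regression function that attains the optimal exponent for every $s>1$ and every dimension.

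## 1 Introduction

Anchor regression (Rothenhäusler et al., 2021) uses an exogenous variable $A$ to learn the directions in which a distribution may shift. Londschien (2026) replaces the mean in its penalty by the conditional value at risk (CVaR), so that rare shifts receive more weight. If each value of $A$ is an environment, the loss is
$$
L(b)=\mathbb E\big[\operatorname{Var}(Y-X^Tb\mid A)\big]+\gamma\operatorname{CVaR}_\alpha\big(\mathbb E[Y-X^Tb\mid A]^2\big).
$$
It equals a worst-case risk over a set of shifts. For finitely many environments, or for shifts that are linear in $A$, its minimizer $b^\star$ is $\sqrt n$-estimable under regularity conditions (Londschien, 2026, Proposition 10).

Many natural anchors, such as time and location, are continuous, and a rare shift is confined to a small region of their values. The CVaR must then reweight regions of the anchor space. Reweighting single observations would pick out large noise together with large shifts. Londschien (2026, Section 7.4) raises the problem of restricting the weights to functions of $A$ in a finite sample.

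We solve the nonparametric version of this problem, in which the residual is projected onto all functions of $A$. We determine the minimax exponents for learning $b^\star$ (Theorem 2) and for evaluating the loss of a given predictor (Theorem 3).

The difficulty sits at the boundary of the tail. The gradient of $L$ is an integral over a level set of an unknown regression function. Small perturbations of that function move the boundary through a linear effect, a quadratic effect, and effects of arbitrarily high order. Each produces one of the three rates.

**Related work.** For $\alpha=1$, only quadratic functionals are needed. With a known anchor density, these have exponent $\min\{1/2,4s/(4s+q)\}$ (Bickel and Ritov, 1988; Robins et al., 2009).

Duchi et al. (2023) study learning for worst-case subpopulations defined by covariates. Tail averages of a regression function are estimated by Jeong and Namkoong (2020), Subbaswamy et al. (2021) and Kallus (2023). Their first-order corrections need a pilot that converges faster than $n^{-1/4}$ to reach the parametric rate, which requires $s>q/2$. Without a condition on the boundary, functionals with a kink can be almost as hard to estimate as the function itself (Lepski et al., 1999).

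Closest to our work, Chen and Gao (2025) and Chen et al. (2025) obtain the rate $n^{-s/(2s+1)}$ for integrals over upper level sets when $s$ is large relative to $q$. This is the first of our regimes. We find exactly where it ends and which exponents replace it.

Our estimator builds on Taylor expansion around a pilot (Birgé and Massart, 1995; Kerkyacharian and Picard, 1996) and on truncated higher-order U-statistics (Robins et al., 2008). We combine these with a multiscale decomposition of the threshold and a cancellation bound at each scale. The lower bounds use moment matching (Lepski et al., 1999; Cai and Low, 2011) and binary responses (Robins et al., 2009). The third regime is related to the deconvolution barrier for quantiles of noisy means (Wang et al., 2022).

**Example 1.** Let $A$ be uniform on $[-1/2,1/2)^q$ and
$$
X=\sin(2\pi A_1)+\varepsilon_X,\qquad Y=2-\cos(2\pi A_1)+\varepsilon_Y,
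$$
with independent centered noises. By symmetry, $b^\star=0$. The tail $\{|A_1|>(1-\alpha)/2\}$ has two boundary pieces, on which $X$ is shifted in opposite directions.

Raise $\mathbb E[Y\mid A]$ by $h^s$ in a strip of width $h$ around one piece. The loss changes by only $O(h^{s+1})$. However, tail mass of order $h^s$ moves from one piece to the other, and $b^\star$ moves with it. The change is undetectable when $nh^{2s+1}$ is small. This suggests the first of the three rates.

## 2 Population formulation and minimax rates

### 2.1 Model and shift robustness

To avoid boundary effects, let $A$ take values in the torus $\mathbb R^q/\mathbb Z^q$, with unknown density $p$. For $Z=(X,Y)\in\mathbb R^{d+1}$, write
$$
Z=\delta(A)+\varepsilon,\qquad \mathbb E[\varepsilon\mid A]=0,\qquad \Sigma=\mathbb E[\varepsilon\varepsilon^T].
$$
The conditional law of $\varepsilon$ need not vary continuously with $A$. With $w_b=(-b^T,1)^T$ and $m_b=w_b^T\delta$,
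$$
L(b)=w_b^T\Sigma w_b+\gamma\operatorname{CVaR}_\alpha\big(m_b(A)^2\big).
$$

Let $\mathbb P_v$ be the law of $v+\varepsilon$. Theorem 3 of Londschien (2026), applied with $\delta(A)$ as the anchor, gives
$$
L(b)=\sup_{v\in C_{\alpha,\gamma}}\mathbb E_v[(Y-X^Tb)^2],\qquad
C_{\alpha,\gamma}=\bigcup_{\mathbb Q}\big\{v:vv^T\preceq\gamma\,\mathbb E_{\mathbb Q}[\delta(A)\delta(A)^T]\big\}.
$$
The union is over laws $\mathbb Q$ of $A$ with $d\mathbb Q/d\mathbb P\le1/\alpha$. Thus $L(b)-L(b^\star)$ is an excess worst-case risk.

Fix $d,q\ge1$, $s>1$, $\alpha\in(0,1)$, $\gamma>0$ and a sufficiently large constant $B$. The norm $\|\cdot\|_s$ bounds all derivatives up to order $\ell=\lceil s\rceil-1$ and the $(s-\ell)$-Hölder constants of those of order $\ell$.

**Definition 1 (Model classes).**

- A law of $(A,Z)$ is *smooth* if $|Z|\le B$, $p\ge1/B$ and $\|p\|_s,\|\delta\|_s\le B$.
- A number $u$ is a *regular level* of a function $m$ if $|\nabla m|\ge1/B$ on $\{|m-u|\le1/B\}$.
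- A function $m$ has a *regular tail* if the $(1-\alpha)$-quantile $u$ of $|m(A)|$ is at least $1/B$ and both $u$ and $-u$ are regular levels.

Let $\mathcal P$ contain the smooth laws for which $\Sigma_{XX}\succeq \mathrm{Id}/B$ and $m_{b^\star}$ has a regular tail. Let $\mathcal P'$ contain the smooth laws of $(A,R)$, with $R$ scalar, for which $\mathbb E[R\mid A=\cdot\,]$ has a regular tail.

We observe $n$ independent draws. Constants $c,C>0$ do not depend on $n$ or on the law, and $n$ is always sufficiently large. Appendix A contains the proofs.

### 2.2 Learning the robust predictor

Define
$$
\rho_0=\min\Big\{\frac{s}{2s+1},\ \frac{4s-2}{4s+q+1},\ \frac{s^2}{2s+q}\Big\}.
$$

**Theorem 2 (Minimax rate of CVaR anchor regression).** *With the infimum taken over all estimators,*
$$
\inf_{\hat b}\sup_{\mathcal P}\ \mathbb E\big[L(\hat b)-L(b^\star)\big]=n^{-2\rho_0+o(1)}.
$$
*If $\rho_0<s^2/(2s+q)$, the left side lies between $cn^{-2\rho_0}$ and $n^{-2\rho_0}\log^Cn$. Both statements also hold for the loss $|\hat b-b^\star|^2$.*

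The exponent is that of one-dimensional regression exactly when
$$
q\le\min\{2s^2-s,\ 4s-1-2/s\}.
$$
For example, with $s=2$, six continuous anchors give the same exponent as one. For every $q\ge2$, $\rho_0$ exceeds the exponent $s/(2s+q)$ for estimating $\delta$.

### 2.3 Evaluating a given predictor

Let $R$ be the residual of a fixed predictor, which may be nonlinear. Write
$$
L_R=\mathbb E[\operatorname{Var}(R\mid A)]+\gamma\operatorname{CVaR}_\alpha(\mathbb E[R\mid A]^2),\qquad
\rho_1=\min\Big\{\frac12,\ \frac{4s}{4s+q+1},\ \frac{s(s+1)}{2s+q}\Big\}.
$$

**Theorem 3 (Minimax rate of evaluation).** *We have*
$$
\inf_{\hat L}\sup_{\mathcal P'}\ \mathbb E|\hat L-L_R|=n^{-\rho_1+o(1)}.
$$
*If $\rho_1<s(s+1)/(2s+q)$, the left side lies between $cn^{-\rho_1}$ and $n^{-\rho_1}\log^Cn$.*

Evaluation therefore has the parametric exponent if and only if $s\ge\max\{(q+1)/4,\sqrt{q/2}\}$.

## 3 Estimation

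### 3.1 Reduction to integrals over level sets

By Rockafellar and Uryasev (2000), $L(b)=\min_t\Lambda(b,t)$ for the convex function
$$
\Lambda(b,t)=w_b^T\Sigma w_b+\gamma t+\frac\gamma\alpha\mathbb E\big[(m_b(A)^2-t)_+\big].
$$
If $|m_b(A)|$ has no atom at $u>0$, the gradient of $\Lambda$ at $(b,u^2)$ is
$$
G(b,u)=\Big(-2(\Sigma w_b)_X-\frac{2\gamma}{\alpha}\mathbb E\big[m_b\,\delta_X1\{|m_b|>u\}\big],\ \ \gamma-\frac\gamma\alpha\mathbb P(|m_b|>u)\Big).\tag{1}
$$
Moreover, $\Sigma=\mathbb E[ZZ^T]-\mathbb E[\delta\delta^T]$ and
$$
(m^2-u^2)_+=(m-u)_+(m+u)+(-m-u)_+(u-m).\tag{2}
$$
Both problems thus reduce to polynomial moments of $\delta(A)$ and to the integrals
$$
T_j=\mathbb E\big[(m(A)-u)_+^j\,P(\delta(A))\big],\qquad m=w^T\delta,\quad j\in\{0,1\}.
$$
Here $P$ is a polynomial and $y_+^0=1\{y>0\}$.

**Theorem 4 (Integrals over level sets).** *Let $j\in\{0,1\}$ and $0<r\le\rho_j$, with $r<s(s+j)/(2s+q)$. Let $|w|$ and the degree and coefficients of $P$ be bounded by $B$. For every $C_1$, there is an estimator such that*
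$$
\mathbb P\big(|\hat T_j-T_j|>n^{-r}\log^Cn\big)\le n^{-C_1}
$$
*under every smooth law for which $u$ is a regular level of $m$. The same bound is attainable for $\mathbb E[P(\delta(A))]$. No estimator of $T_j$ has an exponent larger than $\rho_j$ when $Z$ is scalar, $w=1$, $u=2$ and $P=1$.*

### 3.2 The estimator

Put $W=(1,Z)$ and $f=(p,p\delta)$, so that $\mathbb E[Wg(A)]=\int fg$ for any bounded $g$. Let $K$ be a smooth, compactly supported kernel whose moments of orders $1,\dots,\lceil s\rceil$ vanish. Choose an integer $k_0$ with
$$
k_0\Big(\frac{s}{2s+q}-\frac r{s+j}\Big)\ge1,
$$
and split the sample into $k_0+1$ equal parts.

**Step 1: Pilot.** On one part, let $\hat f(a)$ be the average of $WK_{\bar h}(a-A)$, where $\bar h=(\log n/n)^{1/(2s+q)}$. This defines $\hat p$, $\hat\delta$ and $\hat m=w^T\hat\delta$. Write $\Delta=f-\hat f$. If $\min\hat p<1/(2B)$, return zero.

**Step 2: Decompose the threshold.** Let $\kappa$ be a smooth kernel supported in $[-1,1]$ whose moments of orders $1,\dots,2\lceil s\rceil+2$ vanish. Put $g(y)=y_+^j$ and $g_\eta=g*\kappa_\eta$. With $\Psi=g_{1/2}-g_1$ and $\Psi_\infty=g-g_1$, telescoping gives
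$$
g(y)=g_{\eta_0}(y)+\sum_{\eta_*<\eta\le\eta_0}\eta^j\Psi(y/\eta)+\eta_*^j\Psi_\infty(y/\eta_*).\tag{3}
$$
Here $\eta_0$ is a small constant, $\eta$ ranges over the numbers $2^{-i}\eta_0$, and $\eta_*$ is the largest of these below $n^{-r/(s+j)}$. Discard the last term.

**Step 3: Expand around the pilot.** Each remaining term contributes an integral $\int F(f(a))\,da$ to $T_j$, with $F$ smooth. Expand $F$ around $\hat f(a)$ to order $k_0$. The term of order zero is known. The term of order $k\ge1$ is a finite sum of integrals $\int\Omega\,\Delta_{l_1}\cdots\Delta_{l_k}$. The $\Delta_l$ are coordinates of $\Delta$, and the known weights have the form
$$
\Omega=\eta^{j-k}\,\Psi^{(i)}\Big(\frac{\hat m-u}\eta\Big)\,U,\qquad 0\le i\le k.\tag{4}
$$
Here $U$ is a smooth function of $\hat f$, with derivatives bounded uniformly in $\eta$. For the first term of (3), and for $\mathbb E[P(\delta(A))]$, the weights are simply bounded. For these terms we set $\eta=1$ below.

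**Step 4: Split into frequencies.** Let $h$ range over the numbers $2^{-i}h_*$, from $h_*=n^{-1/(2s+q)}$ down to the first one below $n^{-k_0-1}$. Put $D_{h_*}=K_{h_*}$ and $D_h=K_h-K_{2h}$ otherwise. Replacing $\Delta$ by $\sum_hD_h*\Delta$ splits each integral into *blocks*
$$
\int\Omega\prod_{i=1}^k(D_{h_i}*\Delta_{l_i}),\qquad\text{labeled so that }h_1\le\dots\le h_k.\tag{5}
$$
The sample average of $W_lD_h(a-A)-(D_h*\hat f_l)(a)$ is unbiased for $(D_h*\Delta_l)(a)$. Using a different part of the sample for each factor gives an unbiased estimate of the block.

**Step 5: Select blocks.** Define
$$
\mathrm{size}=\eta^j\min(\eta,h_1)^s\prod_{i=2}^k\frac{h_i^s}{\eta},\qquad
\mathrm{noise}=\frac{\eta^j}{\sqrt{n\eta}}\prod_{i=2}^k\frac1{\eta\sqrt{nh_i^q}}.\tag{6}
$$
Add up the terms of order zero and the estimates of all blocks with $\mathrm{noise}\le\mathrm{size}$.

Finally, run these steps on $C\log n$ disjoint subsamples and take the median.

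## 4 Examples

The table compares the exponents for four choices of $(q,s)$.

| $q$ | $s$ | Shifts, $s/(2s+q)$ | Coefficient, $\rho_0$ | Active term of $\rho_0$ | Evaluation, $\rho_1$ |
|---|---|---|---|---|---|
| 2 | 2 | 1/3 | 2/5 | first | 1/2 |
| 12 | 3 | 1/6 | 2/5 | second | 12/25 |
| 4 | 3/2 | 3/14 | 9/28 | third | 1/2 |
| 12 | 2 | 1/8 | 1/4 | third | 3/8 |

Example 1 illustrates the first term of $\rho_0$. The next two examples describe the other mechanisms informally. Appendix A.5 makes all three precise.

**Example 2 (Height and slope).** Cover the boundary with bumps of width $h$, height $h^s$ and random sign. Let each bump change both the value and the normal slope of the mean residual. The first-order displacements of the boundary cancel. The product of height and slope does not, and leaves a displacement of order $h^{2s-1}$. The bumps are undetectable for $h\ll n^{-2/(4s+q+1)}$.

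**Example 3 (A ripple at the boundary).** Bumps of width slightly below $n^{-1/(2s+q)}$ displace the boundary by up to $\eta=h^s$. The data reveal only finitely many moments of these displacements. Smoothness also permits a ripple of wavelength $\eta$ and height $\eta^s$ across the boundary. Its effect on the tail mass depends on the whole distribution of the displacements. An error of order $h^{s^2}$ remains even if the ripple is known.

## 5 Discussion and future work

**Remaining gaps.** The theorems determine exponents. Logarithmic factors remain open in the first two regimes, and a factor $n^{o(1)}$ remains open in the third. We assume that $s$ and $B$ are known and that $p$ is as smooth as $\delta$. We do not treat $s\le1$ or the variant with reweighted linear projections.

**Computation.** The estimator in Theorem 2 solves the estimating equation (1) on a grid whose size is exponential in $d$. A practical algorithm with the same rate would be useful.

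**Other applications.** In a randomized trial, the conditional treatment effect is the regression function of a transformed outcome. With $P=1$ and $u=0$, $T_0$ is the fraction of the population with a positive conditional effect, and $T_1$ is the gain from the optimal treatment rule. Theorem 4 applies to both.

## Declaration of AI use

This manuscript, including its proofs, was written by Claude, an AI system.

## References

Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā A* 50, 381–393.

Birgé, L. and P. Massart (1995). Estimation of integral functionals of a density. *The Annals of Statistics* 23, 11–29.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics* 39, 1012–1041.

Chen, X., Z. Chen, and W. Y. Gao (2025). Inference on welfare and value functionals under optimal treatment assignment. Preprint.

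Chen, X. and W. Y. Gao (2025). Semiparametric learning of integral functionals on submanifolds. arXiv:2507.12673.

Duchi, J., T. Hashimoto, and H. Namkoong (2023). Distributionally robust losses for latent covariate mixtures. *Operations Research* 71, 649–664.

Hörmander, L. (1976). The boundary problems of physical geodesy. *Archive for Rational Mechanics and Analysis* 62, 1–52.

Jeong, S. and H. Namkoong (2020). Robust causal inference under covariate shift via worst-case subpopulation treatment effects. In *Conference on Learning Theory*.

Kallus, N. (2023). Treatment effect risk: Bounds and inference. *Management Science* 69, 4579–4590.

Kerkyacharian, G. and D. Picard (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *The Annals of Statistics* 24, 485–507.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

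Londschien, M. (2026). CVaR anchor regression protects against rare shifts. arXiv:2609.27034.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Rockafellar, R. T. and S. Uryasev (2000). Optimization of conditional value-at-risk. *Journal of Risk* 2(3), 21–41.

Rothenhäusler, D., N. Meinshausen, P. Bühlmann, and J. Peters (2021). Anchor regression: Heterogeneous data meet causality. *Journal of the Royal Statistical Society Series B* 83, 215–246.

Subbaswamy, A., R. Adams, and S. Saria (2021). Evaluating model robustness and stability to dataset shift. In *International Conference on Artificial Intelligence and Statistics*.

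Wang, Y., T. Z. Baharav, Y. Han, J. Jiao, and D. Tse (2022). Beyond the best: Estimating distribution functionals in infinite-armed bandits. arXiv:2211.01743.

## A Proofs

We write $\lesssim$ for inequality up to a constant times a power of $\log n$. We use standard properties of Hölder norms with $s>1$ (Hörmander, 1976, Appendix A). These are interpolation, stability under composition and under inversion of functions with derivative bounded away from zero, and
$$
\|g_1g_2\|_s\le C\big(\|g_1\|_s\|g_2\|_\infty+\|g_1\|_\infty\|g_2\|_s\big).\tag{7}
$$

### A.1 Integrals near a regular level

**Lemma 5.** *Let $\|m\|_s\le C_0$ and $|\nabla m|\ge1/C_0$ on $\{|m-u|\le1/C_0\}$. There is a constant $\eta_0$ such that the following hold for $\eta\le\eta_0$.*

*(i) The set $\{|m-u|\le\eta\}$ has volume at most $C\eta$. If $m$ takes the value $u$, then $\{u<m\le u+\eta\}$ and $\{u-\eta\le m<u\}$ each have volume at least $c\eta$.*

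*(ii) Let $\Phi$ be bounded, supported in $[-1,1]$ and orthogonal to polynomials of degree at most $2\lceil s\rceil$. Then, for every function $H$,*
$$
\Big|\int\Phi\Big(\frac{m-u}\eta\Big)H\Big|\le C\|\Phi\|_\infty\big(\eta^{s+1}\|H\|_s+\eta^s\|H\|_\infty\big).
$$

*Proof.* The gradient of $m$ has a fixed modulus of continuity. Take a smooth partition of unity subordinate to boundedly many cubes of a small fixed size. If a cube meets $\{|m-u|\le1/C_0\}$, then one partial derivative, say $\partial_1m$, has modulus at least $c$ on its threefold enlargement.

Consider a line in direction $a_1$ that meets $\{|m-u|\le\eta_0\}$ inside the cube. If $\eta_0$ is small, $m$ takes each value $y\in[u-\eta_0,u+\eta_0]$ exactly once on this line within the enlargement. The position $\psi(y)$ satisfies $\|\psi\|_s\le C$ and $c\le|\psi'|\le C$. Integrating over lines gives the upper bound in (i). If $m$ takes the value $u$, such lines have measure at least $c$ because $m$ is Lipschitz. This gives the lower bound.

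For (ii), we may assume that $H$ is supported in one cube. The integral along a line is $\int\Phi((y-u)/\eta)\,H(\psi(y))\,|\psi'(y)|\,dy$. Let $P_1$ and $P_2$ be the Taylor polynomials of $H\circ\psi$ and $|\psi'|$ at $u$. On $[u-\eta,u+\eta]$,
$$
(H\circ\psi)|\psi'|-P_1P_2=(H\circ\psi)(|\psi'|-P_2)+(H\circ\psi-P_1)P_2=O\big(\eta^{s-1}\|H\|_\infty+\eta^s\|H\|_s\big).
$$
The polynomial $P_1P_2$ contributes zero, and the interval has length $2\eta$. ∎

### A.2 Every block is small or can be estimated

The following exponents appear in both the upper and the lower bounds:
$$
x_k=\frac1{2s+q-(q-1)/k},\qquad k\ge1.
$$

**Lemma 6.** *Let $n^{-\rho_j/(s+j)}\le\eta\le1$ and $h_1\le\dots\le h_k\le h_*$. Then the quantities in (6) satisfy $\min(\mathrm{size},\mathrm{noise})\le n^{-\rho_j}$.*

*Proof.* Write $\rho=\rho_j$, $z=s/(2s+q)$, $\bar x=\rho/(s+j)\le z$ and $N_k=1+j+k(s-1)$. We first show that
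$$
N_kx_k\ge\rho\qquad\text{for all }k\ge2.\tag{8}
$$
For $k=2$, the left side is the second term in the definition of $\rho$. Let $k\ge3$. If $s\ge2+j$, then
$$
\frac{N_k}{N_2}\ge\frac{k+1}3\ge\frac{2(k-1)}k\ge\frac{x_2}{x_k}.
$$
If $s<2+j$, use the identities
$$
\frac1{x_k}=\frac2k\cdot\frac1{x_2}+\Big(1-\frac2k\Big)(2s+q),
$$
$$
N_k=\frac2kN_2+\Big(1-\frac2k\Big)\big[s(s+j)+(s-1)(k+1-s-j)\big].
$$
Here $k+1-s-j\ge0$, $N_2\ge\rho/x_2$ and $s(s+j)\ge\rho(2s+q)$. This proves (8).

Now write $\eta=n^{-x}$, so that $0\le x\le\bar x$. The first term in the definition of $\rho$ gives
$$
jx+(1-x)/2\ge\rho\qquad\text{on }[0,\bar x].\tag{9}
$$
For $k=1$, this says that $\mathrm{noise}\le n^{-\rho}$.

For $k\ge2$, let $n^{-y}$ be the geometric mean of $h_2,\dots,h_k$. Then $sy\ge z$, $\mathrm{size}\le n^{-S}$ and $\mathrm{noise}=n^{-V}$, where
$$
S=jx+s\max(x,y)+(k-1)(sy-x),\qquad
V=jx+\frac{1-x}2+(k-1)\Big(\frac{1-qy}2-x\Big).
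$$
We must show that $\max(S,V)\ge\rho$. While $x<y$, both expressions are nonincreasing in $x$, so we may increase $x$ to $\min(y,\bar x)$. If $x=\bar x$, then $S\ge(s+j)\bar x=\rho$.

It remains to treat $y\le x\le\bar x$. There $S=(s+j)x+(k-1)(sy-x)$, and we use this affine formula from now on. At $x=y=x_k$, direct substitution gives $S=V=N_kx_k$.

If $x\le x_k$, then $V\ge N_kx_k\ge\rho$, since $V$ decreases in both arguments.

If $x_k\le x\le\bar x$, consider the convex combination $M=(qS+2sV)/(2s+q)$. It does not depend on $y$ and is affine in $x$. By (8), $M(x_k)\ge\rho$. At $x=\bar x$ and $y=z/s$, both $S$ and $V$ are at least $\rho+(k-1)(z-\bar x)$, by (9). Hence $M(\bar x)\ge\rho$, and so $\max(S,V)\ge M(x)\ge\rho$. ∎

### A.3 Proof of the upper bound in Theorem 4

**The pilot.** Bernstein's inequality on a polynomially fine grid gives, with probability at least $1-1/n$,
$$
\|\partial^\nu(\hat f-\mathbb E\hat f)\|_\infty\le C\bar h^{s-|\nu|}\qquad\text{for }|\nu|\le\lceil s\rceil.
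$$
With the kernel bias bound and interpolation, this yields
$$
\|\Delta\|_\infty\le C\bar h^s\lesssim h_*^s,\qquad\|\Delta\|_s\le C,\qquad\|\nabla\Delta\|_\infty=o(1).
$$
Condition on such a pilot. Lemma 5 then applies to both $m$ and $\hat m$, and $\|U\|_s\le C$ in (4). We also have
$$
\|D_h*\Delta\|_\infty\lesssim h^s,\qquad\|D_h*\Delta\|_s\le C.\tag{10}
$$

**Truncation errors.** The function $\Psi_\infty$ is supported in $[-1,1]$. Its distributional derivative of order $j+1$ is the unit mass at zero minus $\kappa$. Integration by parts shows that $\Psi_\infty$ is orthogonal to polynomials of degree at most $2\lceil s\rceil$. The same follows for $\Psi$ and its derivatives. By Lemma 5(ii), the term discarded in Step 2 contributes at most $C\eta_*^{s+j}\le Cn^{-r}$.

The Taylor remainder in Step 3 is at most $C(\|\Delta\|_\infty/\eta)^{k_0+1}\lesssim1/n$, by the choice of $k_0$. The frequencies omitted in Step 4 contribute at most $C\eta^{-k_0}n^{-s(k_0+1)}\le C/n$.

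**Size of a block.** Write $e_i=D_{h_i}*\Delta_{l_i}$ and $H=U\prod_ie_i$. By (7) and (10),
$$
\|H\|_\infty\lesssim\prod_{i\ge1}h_i^s,\qquad\|H\|_s\lesssim\prod_{i\ge2}h_i^s.
$$
By Lemma 5(i), the modulus of the block is $\lesssim\eta^{j-k+1}\prod_{i\ge1}h_i^s$. Since $h_1^s\le h_*^s\le\eta$, Lemma 5(ii) shows that it is also $\lesssim\eta^{j-k+1+s}\prod_{i\ge2}h_i^s$. The smaller of these two bounds is $\mathrm{size}$. For the terms with $\eta=1$, the first bound is immediate and suffices.

**Noise of a block.** Let $\hat e_i$ be the estimate of $e_i$ and put $\nu_i=(nh_i^q)^{-1/2}$. For all $i,i'$, we have $h_i^s\le h_*^s\le\nu_{i'}$. In particular, $\mathbb E[\hat e_i(a)^2]\lesssim\nu_i^2$. The error of the block estimate is
$$
\sum_{t=1}^k\int H_t\,(\hat e_t-e_t),\qquad H_t=\Omega\prod_{i<t}e_i\prod_{i>t}\hat e_i.
$$
Given the other parts of the sample, term $t$ is a centered average of the variables $W_{l_t}\int H_t(a)D_{h_t}(a-A)\,da$. Since $\|D_h\|_{L^1}\le C$, Young's inequality bounds its second moment by $C\,\mathbb E\|H_t\|_{L^2}^2/n$. By independence of the parts,
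$$
\mathbb E\|H_t\|_{L^2}^2\lesssim\eta^{2(j-k)+1}\prod_{i<t}h_i^{2s}\prod_{i>t}\nu_i^2\le\eta^{2(j-k)+1}\prod_{i\ge2}\nu_i^2.
$$
Thus the root mean squared error of the block estimate is $\lesssim\mathrm{noise}$.

**Conclusion.** By Step 5 and Lemma 6, each block contributes a root mean squared error $\lesssim n^{-\rho_j}$. There are $O(\log^{k_0+1}n)$ blocks. By Markov's inequality, the total error is $\lesssim n^{-r}$ with probability at least $3/4$. Taking the median over $C\log n$ subsamples reduces the failure probability to $n^{-C_1}$ and costs a further logarithmic factor. ∎

### A.4 Proofs of the upper bounds in Theorems 2 and 3

We begin with Theorem 2. The function $L(b)-|b|^2/B$ is convex, so
$$
L(b)-L(b^\star)\ge|b-b^\star|^2/B.\tag{11}
$$
Taking $b=0$ gives $|b^\star|\le C$. Let $u^\star$ be the $(1-\alpha)$-quantile of $|m_{b^\star}(A)|$. Since the torus is connected, $|m_{b^\star}|$ takes this value.

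Let $\mathcal N$ be a ball of small constant radius around $(b^\star,u^\star)$. For $(b,u)\in\mathcal N$, the levels $\pm u$ are regular for $m_b$ after enlarging $B$. Lemma 5(i) shows that $G$ is Lipschitz on $\mathcal N$ and that its last coordinate at $(b^\star,u)$ has modulus at least $c|u-u^\star|$. Hence
$$
|u-u^\star|\le C\big(|G(b,u)|+|b-b^\star|\big).
$$
Since $G(b^\star,u^\star)=0$, convexity of $\Lambda(b,t)-|b|^2/B$ gives
$$
\frac2B|b-b^\star|^2\le G(b,u)^T\big(b-b^\star,\ u^2-u^{\star2}\big).
$$
Combining the last two displays gives the first of the following bounds on $\mathcal N$. The second follows because $G$ is Lipschitz:
$$
|b-b^\star|\le C|G(b,u)|,\qquad L(b)-L(b^\star)\le\Lambda(b,u^{\star2})-\Lambda(b^\star,u^{\star2})\le C|b-b^\star|^2.\tag{12}
$$

On half of the sample, form a plug-in loss from the pilot $(\hat p,\hat\delta)$ and the sample mean of $ZZ^T$. With probability $1-O(1/n)$, it is uniformly within $o(1)$ of $L$ on $\{|b|\le C\}$. Let $\tilde b$ be its minimizer on this set and $\tilde u$ the corresponding plug-in quantile. By (11) and Lemma 5(i), $(\tilde b,\tilde u)$ is within $o(1)$ of $(b^\star,u^\star)$, uniformly over $\mathcal P$.

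Place a grid of mesh $1/n$ on the ball around $(\tilde b,\tilde u)$ with half the radius of $\mathcal N$. Use the other half of the sample to estimate (1) at every grid point. By Theorem 4 with $j=0$, Hoeffding's inequality for $\mathbb E[ZZ^T]$ and a union bound, all errors are $\lesssim n^{-r}$ with probability $1-O(1/n)$.

Let $(\hat b,\hat u)$ minimize $|\hat G|$ on the grid. Some grid point has $|G|\le C/n$, so $|G(\hat b,\hat u)|\lesssim n^{-r}$. By (12), both losses are $\lesssim n^{-2r}$. On the exceptional event they are bounded. Take $r=\rho_0$ if Theorem 4 permits it, and let $r\uparrow\rho_0$ otherwise.

For Theorem 3, write $m=\mathbb E[R\mid A=\cdot\,]$. Then
$$
L_R=\mathbb E[R^2]+\min_{u\ge0}\Big\{\gamma u^2+\mathbb E\Big[\frac\gamma\alpha(m^2-u^2)_+-m^2\Big]\Big\}.\tag{13}
$$
Localize $u$ as above. By (2) and Theorem 4 with $j=1$, the expression in braces can be estimated on the grid with uniform error $\lesssim n^{-r}$. It is Lipschitz in $u$, so its minimum is estimated with the same error. Add the sample mean of $R^2$, truncate to the bounded range of $L_R$, and choose $r$ as before. ∎

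### A.5 Proofs of the lower bounds

**The base model.** Let $A$ be uniform. Write $a=(a_1,a')$ with $a_1\in[-1/2,1/2)$, and put $t=|a_1|-(1-\alpha)/2$. Choose a smooth function $m_0$ of $|a_1|$ with values in $[1,3]$ that is nondecreasing and equals $2+t$ near $t=0$. Its $(1-\alpha)$-quantile is $2$. Choose a smooth odd periodic function $\zeta(a_1)\in[-1,1]$ that equals $\operatorname{sign}(a_1)$ near $t=0$.

For a perturbation $m$ of $m_0$, let $Y\in\{-4,4\}$ have conditional mean $m(A)$. Let $X$ equal $(\zeta(A_1),0,\dots,0)$ plus independent random signs. Then
$$
L(b)=\mathrm{const}+|b|^2+\gamma\operatorname{CVaR}_\alpha\big((m-b_1\zeta)^2\big).
$$
For $m=m_0$, symmetry gives $b^\star=0$.

Our perturbations will satisfy $\|m-m_0\|_s\le1$ and tend to zero in $C^1$. By (11), $b^\star=o(1)$, and hence $u^\star=2+o(1)$. The laws therefore belong to $\mathcal P$, with $B$ depending only on the base model. With $R=Y$, they also belong to $\mathcal P'$.

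**Two patterns of bumps.** Fix $k\ge1$. Choose $h\asymp n^{-x_k}$ with $h\le n^{-x_k}$ and $1/h$ a multiple of $k$. Put $\eta=c_0h^s$, where $c_0>0$ is small and may depend on $k$.

The region $|t|\le h$ consists of two strips. In each strip, divide the range of $a'$ into cubes of side $h$ and collect them in groups of $k$. If $q=1$, we use only $k=1$ and a single cube. This suffices because the first term then determines $\rho_j$.

In *pattern* $\sigma\in\{0,1\}$, each group independently draws a phase $\theta$ uniformly from $\{(2i+\sigma)\pi/k:1\le i\le k\}$. Its cubes receive the heights
$$
\xi_l=\cos(\theta+2\pi l/k),\qquad l=1,\dots,k.
$$
The patterns have three properties.

1. Their joint moments of degree less than $k$ agree. Indeed, averaging over $k$ equally spaced phases integrates trigonometric polynomials of degree less than $k$ exactly.
2. Within a pattern, the multiset of heights is deterministic.
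3. $\sum_l\xi_l^k=\mathrm{const}+(-1)^\sigma k2^{1-k}$.

Let $\varphi\ne0$ be a smooth function with values in $[0,1]$, supported inside the unit cube. Take $\varphi=1$ if $q=1$. On a cube with height $\xi$, let $y(a')$ be $\xi$ times the rescaled copy of $\varphi$. In the strips, set
$$
m(a)=\mu_{y(a')}(t),\qquad\mu_y(t)=2+\psi(t)+\eta y\chi(t/h),
$$
and let $m=m_0$ elsewhere. Here $\chi$ is smooth, supported in $(-1,1)$ and bounded by $2$. We use three choices.

| Case | $k$ | $\chi(z)$ near $0$ | $\psi$ | Gap $\tau$ |
|---|---|---|---|---|
| (a), for $j=0$ | $1$ | $1$ | identity | $\eta$ |
| (b) | $2$ | $1+z$ | identity | $\eta^2h^{j-1}$ |
| (c) | $\ge4$ | $1$ | inverse of $v\mapsto v+c_0\eta^s\omega(v/\eta)$ | $\eta^{s+j}$ |

In (c), $\omega$ is smooth and compactly supported, with $\omega(z)=z^{k-j}$ on $[-4,4]$. Thus $\psi(t)=t$ outside an interval of length $O(\eta)=o(h)$.

In each case, $\|m-m_0\|_s\le Cc_0\le1$ for small $c_0$, and the $C^1$ norm tends to zero because $s>1$. Also $\|m-m_0\|_\infty\le3\eta$, so the $(1-\alpha)$-quantile of $m(A)$ lies within $3\eta$ of $2$.

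**Expansion at the boundary.** Let $u=2+v$ with $|v|\le3\eta$, and let $|y|\le1$. The function $\mu_y$ is increasing and crosses $u$ at a point $t(y)=O(\eta)$. With integrals over $[-h,h]$, define
$$
I(y)=\int(\mu_y-u)_+,\qquad I_2(y)=\int(\mu_y-u)_+^2.
$$
Differentiation gives
$$
I'(y)=\eta\int_{t(y)}^h\chi(t/h)\,dt,\qquad I_2''(y)=2\eta^2\int_{t(y)}^h\chi(t/h)^2\,dt.
$$
The integrands of (1) and (13) lead to
$$
J_0(y)=\int\mu_y1\{\mu_y>u\}=u\,(h-t(y))+I(y),\qquad
J_1(y)=\frac\gamma\alpha\big(2uI(y)+I_2(y)\big)-\int\mu_y^2.
$$
We claim that there is a constant $\lambda\ne0$ such that, uniformly in $v$ and $y$,
$$
J_j(y)=(\text{polynomial in }y\text{ of degree}<k)+\lambda\tau y^k+o(\tau).\tag{14}
$$

In case (a), this follows from $t(y)=v-\eta y$ and $I'=O(\eta h)$.

In case (b),
$$
t(y)=\frac{v-\eta y}{1+\eta y/h}=\text{affine}+\frac{\eta^2y^2}h+O(\eta^3/h^2).
$$
Moreover, $I''=\eta^2(1+o(1))$, while $I_2$ and $\int\mu_y^2$ have second derivatives $O(\eta^2h)$. This gives (14) for both values of $j$.

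In case (c),
$$
t(y)=v-\eta y+c_0\eta^s(v/\eta-y)^{k-j},\qquad I'=\eta\,(\mathrm{const}-t(y)),\qquad I_2''=2\eta^2(\mathrm{const}-t(y)).
$$
For $j=0$, $I$ is quadratic up to $O(\eta^{s+1})$, so $t(y)$ supplies the term of degree $k$. For $j=1$, $I$ is a quadratic plus $c_0\eta^{s+1}(v/\eta-y)^k/k$. In this case $I_2$ is cubic up to $O(\eta^{s+2})$, and $\int\mu_y^2$ is quadratic. Since $k\ge4$, (14) follows.

By (14) and the three properties, $\int J_j(y(a'))\,da'$ is deterministic within each pattern. Its values under the two patterns differ by
$$
\Big(\lambda\,2^{2-k}\int\varphi^k+o(1)\Big)\tau.\tag{15}
$$

**Separation of the targets.** For Theorem 2, the first hypothesis uses pattern 0 in the right strip and pattern 1 in the left strip. The second hypothesis swaps them. Within each hypothesis, the law of $(m(A),\zeta(A_1))$ does not depend on the phases. The swap changes the sign of its second coordinate. Thus $b^\star$ equals a fixed vector $\beta$ under the first hypothesis and $-\beta$ under the second.

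Let $u$ be the $(1-\alpha)$-quantile of $m(A)$. The first coordinate of $G(0,u)$ is $-(2\gamma/\alpha)\int m\zeta1\{m>u\}$. The contributions outside the strips cancel by symmetry. So (15) gives $|G(0,u)|\ge c\tau$. Since $G$ is Lipschitz, $G(b^\star,u^\star)=0$ and $|u-u^\star|\le|\beta|$, we obtain $|\beta|\ge c\tau$.

For Theorem 3, hypothesis $\sigma$ uses pattern $\sigma$ in both strips. In (13), $\mathbb E[R^2]=16$ and the minimum is attained at some $|u-2|\le3\eta$. Since (15) holds uniformly on this interval, the two values of $L_R$ differ by at least $c\tau$.

For Theorem 4, use the latter hypotheses with $u=2$. The computations above give expansions of the form (14) for $h-t(y)$ if $j=0$ and for $I(y)$ if $j=1$. Hence the values of $T_j$ differ by at least $c\tau$.

**Indistinguishability.** Condition on the anchors. The groups are then independent, and $X$ carries no information. Let $k\ge2$ and consider a group that contains $N$ observations. Relative to the model with $y=0$, the likelihood ratio of their responses is
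$$
\prod_{i=1}^N(1+d_ie_i).
$$
Here $d_i$ is linear in $\xi$ with $|d_i|\le2\eta$. Under the reference model, the $e_i$ are independent, centered and bounded by one.

Let $\mathcal L_\sigma$ be the average of this ratio over the phase in pattern $\sigma$. Since $\mathbb E\xi=0$, Jensen's inequality and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ give $\mathcal L_\sigma\ge e^{-4N\eta^2}$.

Expand $\mathcal L_0-\mathcal L_1$ in products of the $e_i$. These products are orthogonal, and those with fewer than $k$ factors cancel by property 1. The $\chi^2$-divergence between the patterns, in either direction, is therefore at most
$$
4e^{4N\eta^2}\sum_{l\ge k}\binom Nl(4\eta^2)^l\le4\binom Nk(4\eta^2)^ke^{8N\eta^2}.
$$
We have $N\sim\mathrm{Bin}(n,2kh^q)$ and $nh^q\eta^2\le1$. So the expectation of this bound is at most $C(nh^q\eta^2)^k$.

The Kullback–Leibler divergence is bounded by the $\chi^2$-divergence and is additive over the $2h^{1-q}/k$ groups. Between the two hypotheses, it is thus at most
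$$
Ch^{1-q}(nh^q\eta^2)^k\le Cc_0^{2k},
$$
by the choice of $h$. For $k=1$ the same bound holds directly, because each observation in the strips contributes $O(\eta^2)$.

For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$. Every estimator then has error at least $c\tau$ with probability at least $1/4$ under some law in the class.

**Conclusion.** The gaps $\tau$ in the three cases have orders
$$
n^{-s/(2s+1)},\qquad n^{-(4s-2+2j)/(4s+q+1)},\qquad n^{-s(s+j)x_k}.
$$
In case (c), $k$ is arbitrary and $x_k\to1/(2s+q)$. For Theorem 2, (11) converts the error in $b$ into excess risk.

It remains to obtain the lower bound $cn^{-1/2}$ for $j=1$. For Theorem 3, take $R=m_0(A)+\varepsilon$, with $\varepsilon\in\{-1,0,1\}$ symmetric, independent of $A$ and of variance $1/2\pm cn^{-1/2}$. For Theorem 4, take the binary model with $m=m_0\pm cn^{-1/2}$. In both cases, the samples have divergence $O(c^2)$ and the targets differ by order $n^{-1/2}$. This proves all the lower bounds. ∎
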